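# Sparse Clustering of General Gaussian Mixtures in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse clustering, we observe unlabeled samples from a mixture of $K$ Gaussians in $\mathbb R^d$ whose Bayes classifier depends on only $s$ unknown coordinates. The spherical case is well understood. When the covariance is unknown, existing polynomial-time guarantees either assume a warm start, or treat two components and use at least $s^6\log d$ samples.

We determine the sample exponent for every fixed $K$. For well-conditioned components at constant separation, whose covariances are unknown and may all differ, we give a polynomial-time algorithm that approaches the Bayes risk from $O(\min(s^2,d)^K\log d)$ samples. It needs no initialization, and its classifier uses only $s$ variables. Statistical query and low-degree lower bounds match the exponent, even when the components share a covariance.

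## 1 Introduction

Gaussian mixtures are the standard statistical model for clustering. When the dimension $d$ far exceeds the sample size $n$, overlapping clusters cannot be found without further structure. The usual assumption is that only $s\ll d$ variables carry information about the cluster label. One then hopes for a sample size polynomial in $s$ and logarithmic in $d$. Trying all sets of $s$ variables is infeasible, so the main issue is how many samples an efficient method needs.

Throughout, $Y\in[K]$ is a hidden label with $\Pr[Y=c]=w_c$, and $X\sim N(\mu_c,\Sigma_c)$ given $Y=c$. We observe independent copies of $X$. The *risk* of $h:\mathbb R^d\to[K]$ is $\min_\pi\Pr[\pi(h(X))\ne Y]$, where $\pi$ ranges over permutations. Its *excess risk* is its risk minus that of the Bayes classifier. We call the mixture *$B$-regular* if, for all $c\neq c'$,

$$
w_c\ge \tfrac1B,\qquad \tfrac1B I\preceq\Sigma_c\preceq BI,\qquad \tfrac1B\le\|\mu_c-\mu_{c'}\|_2+\|\Sigma_c-\Sigma_{c'}\|_F\le B .
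$$

The last condition says that the components are distinguishable but overlap. We treat $K\ge2$ and $B$ as constants.

**Models of sparse clustering.** Most theoretical work with unknown covariance uses the following model, usually with $K=2$ [ASW15, CMZ19].

**Model 1** (Shared covariance). The mixture is $B$-regular and all $\Sigma_c$ equal an unknown $\Sigma_0$. The discriminant directions $\Sigma_0^{-1}(\mu_c-\mu_1)$ are supported on an unknown set of at most $s$ coordinates.

We work in the more general variable selection model of Raftery and Dean [RD06].

**Model 2** (General model). The mixture is $B$-regular, and there is an unknown $S\subseteq[d]$ with $|S|\le s$ such that $Y$ and $X$ are conditionally independent given $X_S$.

Neither model makes the means or the covariances sparse. Every coordinate may be correlated with the label through $X_S$. A coordinate in $S$ may also be independent of the label when viewed alone.

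For spherical components, the polynomial-time threshold is about $s^2$ samples [ASW13, FLWY18, LWB22]. Much less is known under Model 1. The penalized EM algorithm of [CMZ19] attains the minimax rate from a good initialization. For $K=2$, that initialization and the method of [ASW15] both rely on the estimator of Hardt and Price [HP15], whose entrywise error bound for the means is of order $(\log d/n)^{1/12}$. The entries of $\mu_1-\mu_2$ can all be $O(s^{-1/2})$, so this bound is informative only when $n\gtrsim s^6\log d$. For $K\ge 3$, we know of no earlier polynomial-time guarantee with $\mathrm{poly}(s)\log d$ samples and no warm start. This leaves the following question.

> *How many samples does a polynomial-time algorithm need to cluster a sparse Gaussian mixture with unknown covariances?*

### 1.1 Contributions

**An algorithm for the general model.** Our main result is the following.

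**Theorem 1** (Informal, see Theorem 3). *Under Model 2, for any fixed $\epsilon>0$, a polynomial-time algorithm uses $O(\min(s^2,d)^K\log d)$ samples and returns a classifier on $s$ variables with excess risk at most $\epsilon$.*

For two components this is $s^4\log d$, whether or not the covariances are equal. Up to factors polynomial in $n$, the running time is quadratic in $d$ under Model 2 and linear in $d$ under Model 1.

The algorithm first selects a working set of variables as follows.

> **Algorithm 1:** $\mathsf{Select}(s,\eta)$
>
> Set $\delta=\eta/\sqrt s$ and $T=\emptyset$. Repeat the following $\lceil\eta^{-2}\rceil$ times, with a fresh batch of samples in each of Steps 1–3, and return $T$.
>
> 1. For each $i\notin T$, estimate the residual $R_i$ of the least-squares regression of $X_i$ on $X_T$.
> 2. *Link* $i,l\notin T$, allowing $i=l$, if for some $3\le j\le 2K$ the estimated $j$th cumulant of $R_i+R_l$ has magnitude at least $\delta^j$. Let $T_1$ be $T$ together with the vertices of a maximal collection of disjoint links.
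> 3. For each $i\notin T_1$, estimate the matrix of joint cumulants $M_i=(\mathrm{Cum}(R_i,R_i,X_p,X_q))_{p,q\in T_1}$.
> 4. Replace $T$ by $T_1$ together with the $\lceil\delta^{-2}\rceil$ indices $i\notin T_1$ of largest estimated $\|M_i\|_{\rm op}$ (all of them, if fewer remain).

This is forward selection without labels. With labels, we would add the variables whose residuals differ most across clusters. We show that cumulants of order at most $2K$ determine the size of these differences up to constant factors. Differences of size $s^{-1/2}$ therefore become visible with $s^{2K}\log d$ samples.

The working set has size $D=O(s^2)$, because a difference of covariances can be spread over $s^2$ entries. To afford a set this large, we must learn a $D$-dimensional mixture from about $D^K$ samples. This is too few to estimate a general moment tensor of order $2K$ in Frobenius norm, and identifying the mixture can require still higher orders. It is enough, however, to estimate the balanced flattenings of the first $2K$ tensors in operator norm. From these estimates we construct spaces of bounded dimension that nearly contain all the whitened parameters. Within those spaces, higher moments are cheap to estimate.

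**The exponent is tight.** Theorem 2 shows that for $d\ge s^{2+\Omega(1)}$, an efficient statistical query algorithm needs tolerance $O(s^{-K})$, even under Model 1. This is the accuracy provided by $s^{2K}$ samples. The theorem also gives the corresponding bound for low-degree tests. Both follow from the known hidden-direction construction [DKS17, DKKPP22], and we include short proofs. Our main contribution is the matching upper bound.

**Scope.** Our constants depend on $K$ and $B$, partly through compactness arguments, and we do not make them explicit. We do not treat separations or condition numbers that grow with $d$. The lower bounds apply to the two restricted models of computation just named.

### 1.2 Related work

**Variable selection for clustering.** Raftery and Dean [RD06] fit Model 2 by a greedy search, and [MCM09] prove consistency of a related selection criterion in fixed dimension. Verzelen and Arias-Castro [VA17] study detection and feature selection for two components with a sparse mean difference. Their methods include coordinatewise moment tests, which are the closest precedent for Step 2. Statistical query lower bounds for two-component sparse mixtures appear in [FLWY18].

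**Mixtures without sparsity.** Mixtures of a fixed number of Gaussians can be learned in polynomial time [KMV10, MV10]. From [KMV10] we use a zero-crossing bound and the idea of matching components across projections. Hermite moment tensors, and the separate treatment of large and small eigenvalues of the covariances, are central to robust mixture learning [Kan21, LM21, BDJKKV22]. The algorithm of [BDJKKV22] uses $d^{O(K)}$ samples and requires no regularity. We need the exponent to be exactly $K$.

**Other techniques.** We use balanced tensor flattenings as in [RM14], and extract subspaces from Hermite tensors as in [DKKTZ21]. Our progress argument follows the usual analysis of forward regression [DK11]. A working support of size $s^2$, updated with fresh samples, is used by [KSTZ26] for sparse PCA with general covariance.

## 2 Preliminaries

**Notation.** The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $K$ and $B$. Accuracy parameters are assumed to be below a sufficiently small such constant. We write $\|\cdot\|$ for the Euclidean or Frobenius norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Running times count arithmetic operations, with exact singular value decompositions.

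**Whitening.** Let $\mu$ and $\Sigma$ be the mean and covariance of $X$. The eigenvalues of $\Sigma$ lie in $[1/B,B+B^2]$. For the analysis, put $Z=\Sigma^{-1/2}(X-\mu)$, and write its components as $N(m_c,I+A_c)$. Regularity gives

$$\|m_c\|+\|A_c\|\lesssim1,\qquad \|m_c-m_{c'}\|+\|A_c-A_{c'}\|\gtrsim1\quad(c\ne c'),$$

and the eigenvalues of $I+A_c$ are $\asymp1$. Since $Z$ is centered and isotropic,

$$\sum_c w_cm_c=0,\qquad \sum_c w_c(A_c+m_cm_c^\top)=0.\tag{1}$$

Let $a_i=\Sigma^{1/2}e_i$, so that $X_i-\mathbb EX_i=\langle a_i,Z\rangle$. For $T\subseteq[d]$, let $P_T$ be the orthogonal projection onto $V_T=\mathrm{span}\{a_i:i\in T\}$. We concatenate all the parameters into one matrix and define a potential:

$$G=(m_1\ \cdots\ m_K\ \ A_1\ \cdots\ A_K),\qquad \Phi(T)=\|(I-P_T)G\|^2 .$$

Thus $\|G\|\lesssim1$, and $\Phi$ does not increase when $T$ grows.

**Lemma 1.** *Under Model 2, every column of $G$ lies in $V_S$.*

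*Proof.* Given $X_S$ and $Y=c$, the vector $X_{S^c}$ is Gaussian, with mean affine in $X_S$ and a fixed covariance. By assumption this law does not depend on $c$. So $X_{S^c}$ is an affine function of $X_S$ plus centered noise independent of $(X_S,Y)$. If $u\perp V_S$, then $\langle u,Z\rangle$ is uncorrelated with $X_S$, and is therefore a linear function of this noise. In each component it has mean zero and the same covariance with $Z$ as in the whole mixture. That is, $\langle m_c,u\rangle=0$ and $A_cu=0$. ∎

**Hermite tensors.** Define symmetric tensors $\mathrm{He}_j(z)$ and $h_j(m,A)$ by

$$e^{\langle y,z\rangle-\|y\|^2/2}=\sum_j\frac{\langle \mathrm{He}_j(z),y^{\otimes j}\rangle}{j!},\qquad e^{\langle m,y\rangle+y^\top Ay/2}=\sum_j\frac{\langle h_j(m,A),y^{\otimes j}\rangle}{j!}.$$

Then $H_j:=\mathbb E\,\mathrm{He}_j(Z)=\sum_cw_ch_j(m_c,A_c)$. We only use orders $j=O(1)$.

The tensor $h_j(m,A)$ is a fixed linear combination of the symmetrizations of $m^{\otimes p}\otimes A^{\otimes q}$ with $p+2q=j$. It is therefore bounded and Lipschitz on bounded sets of parameters, uniformly in the dimension. It is also the same polynomial in $(m,A)$ as the $j$th moment tensor of $N(m,A)$, so Gaussian moment identities apply to it. By (1), $H_1=H_2=0$, and hence $H_4$ is the fourth cumulant tensor of $Z$.

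The next lemma is proved in Appendix A.

**Lemma 2.** *If $z\sim N(m,I+A)$ with $\|m\|+\|A\|\lesssim1$, then $\mathbb E\langle \mathrm{He}_j(z),V\rangle^2\lesssim\|V\|^2$ for every tensor $V$ of order $j=O(1)$.*

**Standard facts.** The functions $e^{f}$, for distinct complex polynomials $f$ with $f(0)=0$, are linearly independent. We also use the following results.

**Fact 1** ([KMV10]). *A nonzero linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2(k-1)$ zeros.*

Perturbing the variances shows that any combination of $k$ Gaussian densities changes sign at most $2(k-1)$ times.

**Fact 2** ([Ver18, Chapter 4]). *For a distribution on $\mathbb R^p$ that is $O(1)$-sub-Gaussian about its mean, take $n\ge p+\log(1/\beta)$ samples. With probability $1-\beta$, the sample mean and covariance have error $O(\sqrt{(p+\log(1/\beta))/n})$ in Euclidean and operator norm, respectively.*

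Every marginal of a regular mixture is $O(1)$-sub-Gaussian about its mean.

**Fact 3** ([Min18]). *Let $M$ be a random $p\times p'$ matrix with $\|\mathbb EMM^\top\|_{\rm op},\|\mathbb EM^\top M\|_{\rm op}\le v$. Given $v$, $\beta$ and $n$ independent copies, one can efficiently estimate $\mathbb EM$ to operator norm error $O(\sqrt{v\log((p+p')/\beta)/n})$, with probability $1-\beta$.*

**Fact 4** ([OD14, CW01]). *If $f$ is a real polynomial of degree at most $4$ in independent standard Gaussians, then $(\mathbb Ef^8)^{1/8}\lesssim(\mathbb Ef^2)^{1/2}$ and $\Pr[|f|< t\,\mathbb E|f|]\lesssim t^{1/4}$.*

**Fact 5** (Łojasiewicz inequality, [BCR98, Corollary 2.6.7]). *Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|^q\le C|f|$ for some constant $C$ and integer $q\ge1$.*

## 3 Barriers

### 3.1 Marginal screening

Two examples explain why Algorithm 1 examines residuals and pairs. In both, $Y$ is a uniform sign and $X_3,\dots,X_d$ are independent standard Gaussian noise.

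First, let $X_1=Y+X_2+g$, where $X_2$ and $g$ are independent standard Gaussians, independent of $Y$. This is an instance of Model 1. The Bayes rule is $\mathrm{sign}(X_1-X_2)$, and discarding $X_2$ raises the risk from about $0.16$ to about $0.24$. Yet $X_2$ has the same marginal law as the noise.

Second, given $Y$, let $(X_1,X_2)$ be a centered Gaussian pair with unit variances and correlation $Y/2$. This is an instance of Model 2 with Bayes risk $1/3$, in which every coordinate is exactly $N(0,1)$.

### 3.2 Computational lower bounds

A statistical query with tolerance $\tau$ specifies a function $\phi:\mathbb R^d\to[-1,1]$ and receives any value within $\tau$ of $\mathbb E\phi(X)$.

**Theorem 2.** *For every $K\ge2$ there are $B,\epsilon_0>0$ with the following property. For all $\alpha,a>0$ there is $C$ such that, whenever $s\ge C$ and $d\ge s^{2+\alpha}$:*

1. *Any algorithm making at most $d^a$ statistical queries of tolerance $Cs^{-K}$ has excess risk at least $\epsilon_0$ with probability at least $1/2$, for some instance of Model 1 and some valid answers.*
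2. *There is a prior on instances of Model 1 such that, for $n\le(s/\ell)^{2K}/C$, every polynomial $f$ of degree at most $\ell$ in $n$ samples satisfies $|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\mathrm{Var}_0f}$. Here $\mathbb E_1$ averages over the prior, and the subscript $0$ refers to samples from $N(0,I)$.*

*Proof.* Gauss–Hermite quadrature gives distinct points $\theta_1,\dots,\theta_K$ and positive weights $w_c$ matching the first $2K-1$ moments of $N(0,1)$. For a set $S$ of size $s$, put $v=\mathbf 1_S/\sqrt s$, and take the components

$$N\big(\theta_cv/\sqrt2,\ I-vv^\top/2\big).$$

This is an instance of Model 1, with $B$ depending only on $K$. Relative to $N(0,I)$, component $c$ has density $1+\psi_c(\langle v,x\rangle)$, where $\psi_c$ is bounded and has mean zero. The Hermite expansion of $\psi=\sum_cw_c\psi_c$ starts at degree $2K$. For a fixed $S$ and a uniformly random $S'$,

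$$\Pr[|S\cap S'|\ge t]\le(s^2/d)^t.\tag{2}$$

*Part 1.* Fix an integer $t\ge(a+K+1)(2+\alpha)/\alpha$, and take $C\ge t$. By (2), a greedy choice gives at least $(d/s^2)^t\ge d^{a+K+1}$ vectors $v$ with pairwise inner products in $[0,t/s]$.

Suppose the Hermite expansion of a function $\varphi$ starts at degree $k$, and let $\chi=\mathbb E\varphi^2$. Then $\varphi_v(x)=\varphi(\langle v,x\rangle)$ satisfies $\mathbb E_0\varphi_v\varphi_{v'}\le\chi\langle v,v'\rangle^k$. Fix $\phi$ with $|\phi|\le1$, and suppose $J$ of our vectors have $\mathbb E_0\phi\varphi_v>\sqrt{2\chi}\,(t/s)^{k/2}$. Summing over them and applying Cauchy–Schwarz gives

$$2\chi J^2(t/s)^k\le\chi J+\chi J^2(t/s)^k,$$

so $J\le s^k$. The same bound holds for negative deviations.

Fix the algorithm's randomness and answer every query by its expectation under $N(0,I)$. Taking $\varphi=\psi$, these answers are valid for all but $2d^as^{2K}$ vectors $v$. Let $h$ be the resulting classifier. Taking $\varphi=\psi_c$, all but $K^2s$ vectors satisfy

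$$\Pr[h(X)=c'\mid Y=c]\le\Pr\nolimits_0[h=c']+O(\sqrt{t/s})\quad\text{for all }c,c'.$$

For these vectors, $h$ has accuracy at most $\max_cw_c+O(\sqrt{t/s})$ under every relabeling. The Bayes accuracy exceeds $\max_cw_c$ by a constant depending only on $K$, because different components dominate the two tails along $v$. The exceptional vectors form an $O(1/d)$ fraction of the family. Averaging over the algorithm's randomness proves Part 1.

*Part 2.* Choose $S$ uniformly, and let $\chi=\mathbb E\psi^2$. Expand the likelihood ratio $\Lambda=\mathbb E_v\prod_{i\le n}(1+\psi(\langle v,x_i\rangle))$ in Hermite polynomials. A term involving $k$ samples has degree at least $2Kk$. The projection of $\Lambda-1$ onto degree at most $\ell$ therefore has squared norm at most

$$\sum_{1\le k\le\ell/(2K)}(n\chi)^k\,\mathbb E\langle v,v'\rangle^{2Kk}.$$

Since $s^2/d\le1/2$, (2) gives $\mathbb E|S\cap S'|^p\le O(p)^p$. So the $k$th term is at most $(n\chi\, O(\ell/s)^{2K})^k\le2^{-k}$, and the sum is at most $1$. Cauchy–Schwarz completes the proof. ∎

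The model grows with $s$. For larger $s$ we may thus apply Theorem 2 with sparsity $\lfloor d^{1/(2+\alpha)}\rfloor$, which shows that the exponent in $d^K$ is also tight.

## 4 Main Results

Section 4.1 relates cumulants to the mixture parameters. Section 4.2 analyzes Algorithm 1, and Section 4.3 learns the mixture on the selected variables. Section 4.4 combines them.

### 4.1 Measuring signal without labels

For $u\in\mathbb R^d$, let $\kappa_j(u)$ be the $j$th cumulant of $\langle u,Z\rangle$, and define

$$\sigma(u)=\max_c\max\big\{|\langle m_c,u\rangle|,\ |u^\top A_cu|^{1/2}\big\}.$$

This measures how much the components differ along $u$.

**Lemma 3.** *For every $u$, $\ \max_{3\le j\le2K}|\kappa_j(u)|^{1/j}\asymp\sigma(u)$.*

*Proof.* Put $p_c=\langle m_c,u\rangle$ and $q_c=u^\top A_cu$. By (1),

$$\sum_cw_cp_c=0,\qquad\sum_cw_c(p_c^2+q_c)=0.\tag{3}$$

For $j\ge3$, $\kappa_j(u)$ is the $j$th derivative at zero of $\log\sum_cw_ce^{p_ct+q_ct^2/2}$. It is a polynomial in $(w,p,q)$. The scaling $(p,q)\mapsto(\lambda p,\lambda^2q)$ preserves (3) and multiplies both sides of the claim by $\lambda>0$.

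It therefore suffices to consider the set of all $(w,p,q)$ with $w$ a probability vector, $w_c\ge1/B$, (3) satisfied, and $\max_c\max\{|p_c|,|q_c|^{1/2}\}=1$. This set is compact, so we only need to show that $\kappa_3,\dots,\kappa_{2K}$ have no common zero on it.

At a common zero, the mixture $\sum_cw_cN(p_c,2+q_c)$ matches the first $2K$ moments of $N(0,2)$. The difference of their densities is not identically zero, by linear independence and because some $(p_c,q_c)\ne0$. It is a combination of at most $K+1$ Gaussians, so it has at most $2K$ sign changes by Fact 1. Some nonzero polynomial of degree at most $2K$ then has the same sign pattern. Its integral against the difference is positive, a contradiction. ∎

The quantity $\sigma(u)$ ignores how the covariance between $u$ and other directions varies across components. Fourth cumulants capture this.

**Lemma 4.** *For every $u$ and every orthogonal projection $P$,*

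$$\|P\,H_4(u,u,\cdot,\cdot)\,P\|_{\rm op}+\sigma(u)^2\ \asymp\ \max_c\|PA_cu\|^2+\sigma(u)^2.$$

*Proof.* The Gaussian fourth moment formula gives

$$h_4(m,A)(u,u,v,v)=2(u^\top Av)^2+4\langle m,u\rangle\langle m,v\rangle\,u^\top Av+(\langle m,u\rangle^2+u^\top Au)(\langle m,v\rangle^2+v^\top Av).$$

For a unit vector $v$, let $b=\max_c|u^\top A_cv|$. Then

$$H_4(u,u,v,v)=2\sum_cw_c(u^\top A_cv)^2+O\big(b\,\sigma(u)+\sigma(u)^2\big).$$

The first term is $\asymp b^2$. By the AM–GM inequality, $|H_4(u,u,v,v)|+\sigma(u)^2\asymp b^2+\sigma(u)^2$. Now maximize over unit vectors $v$ in the range of $P$. ∎

### 4.2 Selecting a working set

Consider one round of Algorithm 1, starting from $T$ and ending at $T'$. Put $r_i=(I-P_T)a_i$. Up to an additive constant, the population residual is $R_i=\langle r_i,Z\rangle$. The matrix with columns $r_1,\dots,r_d$ has operator norm $O(1)$.

We call the round *accurate* if the following hold:

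- Linked pairs have $\sigma(r_i+r_l)\gtrsim\delta$, and unlinked pairs have $\sigma(r_i+r_l)\lesssim\delta$.
- Each $M_i$ is estimated by a matrix $\widehat M_i$ with $\|\widehat M_i-M_i\|_{\rm op}\le\delta^2$.

**Lemma 5.** *In an accurate round, $|T'\setminus T|\lesssim\delta^{-4}$ and*

$$\Phi(T)^2\lesssim\eta^2+\Phi(T)-\Phi(T').$$

*Proof.* *Size.* Each chosen link gives a vector $u=r_i+r_l$ with $\|u\|\lesssim1$ and $\sigma(u)\gtrsim\delta$. Hence $\|G^\top u\|\gtrsim\delta^2$. The links are disjoint, so the matrix with these vectors as columns has operator norm $O(1)$. It follows that $\sum_u\|G^\top u\|^2\lesssim\|G\|^2\lesssim1$, and there are $O(\delta^{-4})$ chosen links. Step 4 adds $O(\delta^{-2})$ more indices.

*Unselected variables.* By maximality, no $i,l\notin T_1$ are linked. Applying accuracy to $r_i+r_l$, $2r_i$ and $2r_l$ gives

$$|\langle m_c,r_i\rangle|\lesssim\delta,\qquad|r_l^\top A_cr_i|\lesssim\delta^2\qquad(i,l\notin T_1).\tag{4}$$

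For $i\notin T_1$, let $b_i=\max_c\|P_{T_1}A_cr_i\|$. The entries of $M_i$ are $H_4(r_i,r_i,a_p,a_q)$, and $(a_p)_{p\in T_1}$ is a well-conditioned basis of $V_{T_1}$. So Lemma 4 and (4) give

$$\|\widehat M_i\|_{\rm op}+\delta^2\asymp b_i^2+\delta^2.$$

Also $\sum_ib_i^2\lesssim\|G\|^2\lesssim1$. If any index remains outside $T'$, then Step 4 chose $\lceil\delta^{-2}\rceil$ indices, and one of them has $b_i^2\lesssim\delta^2$. The estimated norm at each remaining index is no larger than at this one. Therefore

$$b_i\lesssim\delta\qquad(i\notin T').\tag{5}$$

Fix $i\notin T'$ and put $v=A_cr_i$. By Lemma 1, $v\in V_S$, so $\|v\|^2\lesssim\sum_{l\in S}\langle a_l,v\rangle^2$. For $l\in T_1$ we have $\langle a_l,v\rangle=\langle a_l,P_{T_1}v\rangle$. For $l\notin T_1$ we have $\langle a_l,v\rangle=\langle a_l,P_Tv\rangle+\langle r_l,v\rangle$. Using (4), (5) and $s\delta^2\le1$,

$$\|v\|^2\lesssim\|P_{T_1}v\|^2+s\delta^4\lesssim\delta^2 .$$

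Together with the first bound in (4), this yields

$$\sum_{i\in S\setminus T'}\|G^\top r_i\|^2\lesssim s\delta^2=\eta^2.\tag{6}$$

*Selected variables.* For $i\in T'$, the vector $r_i$ lies in the range of the projection $P_{T'}-P_T$. Hence

$$\sum_{i\in T'}\|G^\top r_i\|^2\lesssim\|(P_{T'}-P_T)G\|^2=\Phi(T)-\Phi(T').\tag{7}$$

*Progress.* By Lemma 1, we can write $G=\sum_{i\in S}a_i\gamma_i^\top$ with $\sum_i\|\gamma_i\|^2\lesssim1$. Then

$$\Phi(T)=\langle(I-P_T)G,G\rangle=\sum_{i\in S}\langle\gamma_i,G^\top r_i\rangle\lesssim\Big(\sum_{i\in S}\|G^\top r_i\|^2\Big)^{1/2}.$$

Square this inequality and apply (6) and (7). ∎

**Proposition 1.** *Under Model 2, Algorithm 1 can be run with $n=\eta^{-O(1)}s^{2K}\log d$ samples, in time $O(nd^2)+d\,n^{O(1)}$, so that with probability $0.99$,*

$$|T|\lesssim\eta^{-6}s^2\qquad\text{and}\qquad\Phi(T)\lesssim\eta .$$

*Under Model 1, time $d\,n^{O(1)}$ suffices.*

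*Proof.* Suppose all rounds are accurate. Then Lemma 5 bounds $|T|$ by some $D_0=O(\eta^{-6}s^2)$. Sum its second inequality over the $\lceil\eta^{-2}\rceil$ rounds. Since $\Phi$ is nonincreasing and $\Phi(\emptyset)\lesssim1$, the final set satisfies $\Phi(T)^2\lesssim\eta^2$.

We prove accuracy by induction over the steps. The size bound for $T_1$ uses only the accuracy of Step 2, so we may assume that the sets used in each step have size at most $D_0$. For a large constant $C$, use batches of size

$$n_0=C\big(\delta^{-4K}+D_0\delta^{-4}\big)\log(d/\eta).$$

Since $K\ge2$, this is at most $\eta^{-O(1)}s^{2K}\log d$. Put $\zeta=\sqrt{D_0\log(d/\eta)/n_0}$, so that $\zeta\le\delta^2/\sqrt C$. Each estimate below may be given failure probability $(\eta/d)^{10}$, which allows a union bound over all pairs and rounds.

First subtract the mean of one batch from all later samples. The mean of any $D_0+2$ coordinates then has norm at most $1$. This shift changes neither the regression coefficients nor the cumulants we use.

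*Step 1.* Apply Fact 2 to each set $T\cup\{i\}$. The estimated residual is $\widehat R_i=\langle\hat r_i,Z\rangle+O(1)$, where the last term is a constant and $\|\hat r_i-r_i\|\lesssim\zeta$.

*Step 2.* The first $4K$ moments of $\widehat R_i+\widehat R_l$ are bounded. The scalar case of Fact 3 estimates its first $2K$ moments to error $O(\delta^{2K}/\sqrt C)$, and hence its cumulants to error at most $\delta^{2K}/2$. By Lemma 3, $\sigma(\hat r_i+\hat r_l)$ is $\gtrsim\delta$ for linked pairs and $\lesssim\delta$ for unlinked pairs. Replacing $\hat r$ by $r$ changes $\sigma$ by $O(\sqrt\zeta)$, which is a sufficiently small multiple of $\delta$ when $C$ is large.

*Step 3.* Let $\bar X=(1,X_{T_1})$. For $k=0,1,2$, the matrix $\widehat R_i^k\bar X\bar X^\top$ satisfies Fact 3 with $v=O(D_0)$, by Hölder's inequality. Its expectation has operator norm $O(1)$ and is estimated to error $O(\zeta)$. The cumulant matrix for $\widehat R_i$ is a fixed sum of products of blocks of these three expectations, so it too is estimated to error $O(\zeta)$. It differs from $M_i$ by $O(\zeta)$, because $\|H_4\|\lesssim1$. The total error is at most $\delta^2$.

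Step 2 takes time $O(nd^2)$ in total, and the other steps take $d\,n^{O(1)}$. Under Model 1, equation (1) gives $A_c=-\sum_{c'}w_{c'}m_{c'}m_{c'}^\top$. The second bound in (4) then follows from the first, so Step 2 only needs the pairs with $i=l$. ∎

### 4.3 Learning the mixture on the working set

In this section the mixture is $O(1)$-regular in $\mathbb R^D$, with no sparsity assumption. The symbols $Z,m_c,A_c,H_j$ refer to this mixture. The operator norm of a tensor of order $j$ means that of its $D^{\lfloor j/2\rfloor}\times D^{\lceil j/2\rceil}$ flattening.

**Lemma 6.** *Suppose we are given $\widehat H_j$ with $\|\widehat H_j-H_j\|_{\rm op}\le\zeta$ for $3\le j\le2K$. In polynomial time we can find a subspace $L\subseteq\mathbb R^D$ of dimension $O(\zeta^{-2})$ and a space $\mathcal W$ of symmetric matrices of dimension $O(\zeta^{-4})$ such that, for all $c$,*

$$\mathrm{dist}(m_c,L)+\mathrm{dist}(A_c,\mathcal W)\lesssim\zeta^{1/(4K)},$$

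*where the distances are Euclidean and Frobenius.*

*Proof.* Obtain $\widetilde H_j$ from the flattening of $\widehat H_j$ by discarding singular values at most $2\zeta$. Then $\|\widetilde H_j-H_j\|_{\rm op}\le3\zeta$. By Weyl's inequality, each retained singular value is at most twice the corresponding singular value of $H_j$. Hence $\|\widetilde H_j\|\le2\|H_j\|\lesssim1$, and $\widetilde H_j$ has rank $O(\zeta^{-2})$.

*The subspace $L$.* Reshape each $\widetilde H_j$ into a $D\times D^{j-1}$ matrix. Let $L$ be spanned by the left singular vectors of these matrices with singular value above $\zeta$. The Frobenius bound gives $\dim L\lesssim\zeta^{-2}$. For all unit vectors $u\perp L$ and $v_2,\dots,v_j$,

$$|H_j(u,v_2,\dots,v_j)|\le4\zeta.\tag{8}$$

For $j\ge3$, the cumulants $\kappa_j(u)$ are the derivatives at zero of $\log(1+\sum_{k\ge3}H_k(u,\dots,u)t^k/k!)$. So (8) gives $|\kappa_j(u)|\lesssim\zeta$ for $3\le j\le2K$. By Lemma 3, $\sigma(u)\lesssim\rho:=\zeta^{1/(2K)}$. Lemma 4 with $P=I$, together with (8), then gives $\|A_cu\|\lesssim\rho$. Writing $P$ now for the projection onto $L$, we conclude that

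$$\|m_c-Pm_c\|\lesssim\rho,\qquad\|A_c-PA_cP\|_{\rm op}\lesssim\rho.\tag{9}$$

*The space $\mathcal W$.* The remainder $A_c-PA_cP$ can still have large Frobenius norm, and we recover it from $H_4$. View the left singular vectors of the $D^2\times D^2$ matrix $\widetilde H_4$ with nonzero singular value as $D\times D$ matrices. Let $\mathcal W$ be spanned by their symmetric parts and by all symmetric matrices supported on $L\times L$. Then $\dim\mathcal W\lesssim\zeta^{-4}$.

Let $W\perp\mathcal W$ be symmetric with $\|W\|=1$. Then $PWP=0$ and $|\langle H_4,W\otimes W\rangle|\le3\zeta$. The formula for the second moment of a Gaussian quadratic form gives

$$\langle H_4,W\otimes W\rangle=\sum_cw_c\Big[\big(\langle W,A_c\rangle+m_c^\top Wm_c\big)^2+2\,\mathrm{tr}(WA_cWA_c)+4\,m_c^\top WA_cWm_c\Big].$$

Consider the three quantities $m_c^\top Wm_c$, $\mathrm{tr}(WA_cWA_c)$ and $m_c^\top WA_cWm_c$. Each vanishes when $(m_c,A_c)$ is replaced by $(Pm_c,PA_cP)$, because $PWP=0$. By (9), this replacement changes each by $O(\rho)$. For the trace, this uses $|\mathrm{tr}(WEWE')|\le\|E\|_{\rm op}\|E'\|_{\rm op}\|W\|^2$.

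It follows that $\sum_cw_c\langle W,A_c\rangle^2\lesssim\rho$. Since $W$ was arbitrary, $\mathrm{dist}(A_c,\mathcal W)\lesssim\sqrt\rho$. ∎

The next lemma converts moment estimates into parameter estimates, with no loss depending on the dimension. It is proved in Appendix A.

**Lemma 7.** *There are constants $N$ and $C$ with the following property. Given symmetric tensors within Frobenius distance $\epsilon^C$ of $H_1,\dots,H_N$, a randomized algorithm running in time $(D/\epsilon)^{O(1)}$ estimates all $w_c,m_c,A_c$ to error $O(\epsilon)$, up to relabeling, with probability $0.98$.*

**Proposition 2.** *From $n=\epsilon^{-O(1)}D^K\log(2D)$ samples of an $O(1)$-regular mixture in $\mathbb R^D$, in time $n^{O(1)}$, we can estimate all $w_c,\mu_c,\Sigma_c$ to Euclidean or Frobenius error $O(\epsilon)$, up to relabeling, with probability $0.97$.*

*Proof.* Let $\zeta$ be a sufficiently large constant power of $\epsilon$. We use three independent batches.

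*Whitening.* Center and whiten using the sample mean and covariance of $O(D^2/\zeta^2)$ samples. This is within budget because $K\ge2$. By Fact 2, the resulting vector $Z'$ has mean $e$ and covariance $I+E$, with $\|e\|+\|E\|\le\zeta$.

Take $Z=(I+E)^{-1/2}(Z'-e)$ as the exactly whitened vector. It agrees with the earlier definition up to a rotation. The component parameters of $Z$ and $Z'$ differ by $O(\zeta)$, and so do their Hermite tensors.

*Flattenings.* For $j\le2K$, let $M$ be the flattening of $\mathrm{He}_j(Z')$. For any unit vector $x$, each entry of $M^\top x$ has second moment $O(1)$ by Lemma 2, and there are at most $D^K$ entries. The same holds for $Mx$. So Fact 3 applies with $v=O(D^K)$. Thus $O(\zeta^{-2}D^K\log(2D))$ samples estimate $H_3,\dots,H_{2K}$ to operator norm error $O(\zeta)$. Apply Lemma 6 to obtain $L$ and $\mathcal W$.

*Higher moments.* For $j\le N$, let $\mathcal T_j$ be the span of all symmetrized tensor products of order $j$ whose factors come from $L$ and $\mathcal W$. Its dimension is $O(\zeta^{-2j})$. It contains $h_j(m,A)$ whenever $m\in L$ and $A\in\mathcal W$. Since $h_j$ is Lipschitz, $\mathrm{dist}(H_j,\mathcal T_j)\lesssim\zeta^{1/(4K)}$.

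Project the average of $\mathrm{He}_j(Z')$ over $O(\zeta^{-2N-2})$ new samples onto $\mathcal T_j$. Applying Lemma 2 to an orthonormal basis of $\mathcal T_j$ shows that the expected squared sampling error is $O(\zeta^2)$. We therefore obtain each $H_j$ to Frobenius error $O(\zeta^{1/(4K)})$.

With suitable constants, these three steps all succeed with probability $0.99$. Apply Lemma 7 and undo the empirical whitening, which changes the errors by a constant factor. ∎

### 4.4 From parameters to a sparse classifier

We first show that a set with small potential retains nearly all the information about the label.

**Lemma 8.** *If $\Phi(T)\lesssim\epsilon^2$, then the law of $X_T$ is an $O(1)$-regular mixture. If its parameters are estimated to error $O(\epsilon)$, the Bayes rule of the estimated mixture has excess risk $O(\epsilon)$ for the original problem.*

*Proof.* Write $P=P_T$. The vector $PZ\in V_T$ is a whitening of $X_T$, with component parameters $(Pm_c,PA_cP)$. These are within $O(\epsilon)$ of $(m_c,A_c)$, since $\|A_c-PA_cP\|\le2\|(I-P)A_c\|$. So the components remain separated. The other regularity conditions pass directly to marginals.

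For Gaussians with covariance eigenvalues $\asymp1$, the formula for KL divergence and Pinsker's inequality bound total variation distance by a constant times parameter distance. The law of $(Y,Z)$ is therefore within $O(\epsilon)$ of the law with components $N(Pm_c,I+PA_cP)$. Under the latter law, $(Y,PZ)$ has its original distribution and $(I-P)Z$ is independent of it. So the Bayes risk given $X_T$ is within $O(\epsilon)$ of the Bayes risk given $X$.

Finally, the estimated law of $(Y,X_T)$ is within $O(\epsilon)$ of the true one in total variation. Using its Bayes rule costs another $O(\epsilon)$. ∎

It remains to reduce the working set to $s$ variables. For $T\subseteq[d]$, define

$$\beta_c^T=\Sigma_{TT}^{-1}(\mu_c-\mu)_T,\qquad\Theta_c^T=\Sigma_{TT}^{-1}(\Sigma_c-\Sigma)_{TT}\Sigma_{TT}^{-1},$$

padded with zeros outside $T$. Define a vector of scores $z^T\in\mathbb R^d$ by

$$(z^T_i)^2=\sum_c\Big((\beta^T_c)_i^2+\|(\Theta_c^T)_{i,:}\|^2\Big).$$

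**Lemma 9.** *Suppose $\Phi(T)\lesssim\epsilon^2$ and $\|\hat z-z^T\|\lesssim\epsilon$. If $U$ indexes the $s$ largest entries of $\hat z$ in magnitude, then $\Phi(U)\lesssim\epsilon^2$.*

*Proof.* The formula for an orthogonal projection gives $\Sigma^{1/2}\beta_c^T=P_Tm_c$ and $\Sigma^{1/2}\Theta_c^T\Sigma^{1/2}=P_TA_cP_T$. For $T=S$, these equal $m_c$ and $A_c$ by Lemma 1. Hence $\|z^T-z^S\|\lesssim\epsilon$, and so $\|\hat z-z^S\|\lesssim\epsilon$.

The vector $z^S$ is supported on $S$, and $|S\setminus U|\le|U\setminus S|$. By the choice of $U$,

$$\|z^S_{S\setminus U}\|\le\|\hat z_{S\setminus U}\|+O(\epsilon)\le\|\hat z_{U\setminus S}\|+O(\epsilon)\lesssim\epsilon.$$

In the expansion $G=\sum_{i\in S}a_i\gamma_i^\top$, the vector $\gamma_i$ consists of the $i$th rows of $\beta_c^S$ and $\Theta_c^S\Sigma^{1/2}$. So $\|\gamma_i\|\lesssim z_i^S$. The projection $I-P_U$ removes the terms with $i\in U$, which gives $\Phi(U)\lesssim\|z^S_{S\setminus U}\|^2$. ∎

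**Theorem 3.** *Fix $K\ge2$ and $B$. There is a constant $C$ and an algorithm with the following guarantee. Let $d\ge2$, $s\in[d]$ and $\epsilon\in(0,\frac12)$. Given $s$, $\epsilon$ and*

$$n=\big\lceil\epsilon^{-C}\min(s^2,d)^K\log d\big\rceil$$

*samples from Model 2, it returns a classifier depending on at most $s$ coordinates, whose excess risk is at most $\epsilon$ with probability at least $0.9$. It runs in time $O(nd^2)+d\,n^{O(1)}$. Under Model 1, it can be run in time $d\,n^{O(1)}$.*

*Proof.* If $s^2\ge d$, take $T=[d]$. Otherwise obtain $T$ from Proposition 1 with $\eta=\epsilon^2$. In both cases,

$$\Phi(T)\lesssim\epsilon^2,\qquad|T|\le\epsilon^{-O(1)}\min(s^2,d).$$

By Lemma 8, Proposition 2 applies to $X_T$. Run it on fresh samples. By Fact 2, we can also estimate $\mu_T$ and $\Sigma_{TT}$ to Euclidean and Frobenius error $\epsilon$, with probability $0.99$, from $O(|T|^2/\epsilon^2)$ samples. Substitute these estimates into the definition of $z^T$. Since $\Sigma_{TT}$ is well conditioned, the result satisfies $\|\hat z-z^T\|\lesssim\epsilon$.

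Lemma 9 now gives a set $U$ of size $s$ with $\Phi(U)\lesssim\epsilon^2$. Apply Proposition 2 to fresh samples of $X_U$, and return the Bayes rule of the estimated mixture. By Lemma 8, its excess risk is $O(\epsilon)$.

The failure probabilities sum to at most $0.08$. The sample and time bounds follow from Propositions 1 and 2. Rescaling $\epsilon$ by a constant completes the proof. ∎

## A Deferred proofs

**Proof of Lemma 2.** Write $z=m+Qg$, where $Q=(I+A)^{1/2}$ and $g\sim N(0,I)$. Then

$$e^{\langle y,z\rangle-\|y\|^2/2}=e^{\langle m,y\rangle+y^\top Ay/2}\cdot e^{\langle Qy,g\rangle-\|Qy\|^2/2}.$$

Comparing terms of degree $j$ gives

$$\langle\mathrm{He}_j(z),V\rangle=\sum_{k\le j}\binom jk\langle\mathrm{He}_k(g),V_k\rangle.$$

Here $V_k$ is obtained by contracting the symmetrization of $V$ with $h_{j-k}(m,A)$ and applying $Q$ to each remaining mode. So $\|V_k\|\lesssim\|V\|$. Hermite orthogonality gives $\mathbb E\langle\mathrm{He}_k(g),V_k\rangle^2\le k!\,\|V_k\|^2$, which proves the claim. ∎

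**Proof of Lemma 7.** We restrict the generating function to random complex planes, solve each restricted problem by grid search, and average the answers.

Let $g$ be a standard complex Gaussian vector, so that $\mathbb Eg\bar g^\top=I$ and $\mathbb Egg^\top=0$. All pairings below are bilinear. For a real symmetric tensor $V$ of order $j$,

$$\mathbb E|\langle V,g^{\otimes j}\rangle|^2=j!\,\|V\|^2.\tag{10}$$

In particular, $g^\top A_cg$ has bounded second moment even when $\mathrm{tr}A_c$ is large.

*The planar problem.* Let $\mathcal K$ be the set of tuples $\vartheta=(w_c,p_c,Q_c)_{c\in[K]}$ such that $w$ is a probability vector, $p_c\in\mathbb C^2$, $Q_c\in\mathbb C^{2\times2}$ is symmetric, and all entries have modulus at most $1$. Associate to $\vartheta$ the function

$$F_\vartheta(t)=\sum_cw_c\exp\big(p_c^\top t+t^\top Q_ct/2\big),\qquad t\in\mathbb C^2.$$

Each Taylor coefficient of $F_\vartheta-F_{\vartheta'}$ is a polynomial in $(\vartheta,\vartheta')$. By Hilbert's basis theorem, there is $N=N(K)$ such that all these coefficients vanish whenever those of degree at most $N$ do. Let $\mathrm{coef}(\vartheta)$ list the coefficients of $F_\vartheta$ up to degree $N$.

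Call $((p_c)_1,(Q_c)_{11})$ the *tag* of component $c$. For a constant $\rho_0>0$ chosen below, let $\mathcal K_0\subseteq\mathcal K$ consist of the tuples with all $w_c\ge1/B$ and tags pairwise at least $\rho_0$ apart.

Suppose $\vartheta\in\mathcal K_0$, $\vartheta'\in\mathcal K$ and $\mathrm{coef}(\vartheta)=\mathrm{coef}(\vartheta')$. Then $F_\vartheta=F_{\vartheta'}$. The tuple $\vartheta$ has $K$ distinct components of positive weight, so linear independence shows that $\vartheta'$ is a relabeling of $\vartheta$. By Fact 5, there is a constant $q$ such that

$$\mathrm{dist}(\vartheta,\vartheta')^q\lesssim\|\mathrm{coef}(\vartheta)-\mathrm{coef}(\vartheta')\|\qquad(\vartheta\in\mathcal K_0,\ \vartheta'\in\mathcal K),\tag{11}$$

where $\mathrm{dist}$ is Euclidean distance minimized over relabelings. We take $C=8q$ and write $\xi=\epsilon^C$.

*Random planes.* Draw an independent standard complex Gaussian $g_0$. Put $y_0=c_0g_0$, for a small constant $c_0$, and $y=\epsilon g$. Let $J$ be the matrix with columns $y_0$ and $y$, and define

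$$\vartheta(g)=(w_c,\ J^\top m_c,\ J^\top A_cJ)_{c\in[K]}.$$

Its coefficient of $t_1^it_2^{j-i}$ is $\langle H_j,y_0^{\otimes i}\otimes y^{\otimes(j-i)}\rangle/(i!(j-i)!)$. The given tensors thus yield an estimate of $\mathrm{coef}(\vartheta(g))$. Let $\mathrm{err}(g)$ be the norm of its error. Applying (10) in $g_0$ and in $g$ gives $\mathbb E_{g_0,g}\,\mathrm{err}(g)^2\lesssim\xi^2$.

For suitable $c_0$ and $\rho_0$, the following hold together with probability $0.99$ over $g_0$:

- $|\langle m_c,y_0\rangle|$, $|y_0^\top A_cy_0|$ and $\|A_cy_0\|$ are at most $1$ for all $c$.
- $\mathrm{err}(0)^2+\mathbb E_g\,\mathrm{err}(g)^2\lesssim\xi^2$.
- The tags, which do not depend on $g$, are pairwise at least $\rho_0$ apart.

The first two follow from Markov's inequality. For the third, apply Fact 4 to $|\langle m_c-m_{c'},g_0\rangle|^2+|g_0^\top(A_c-A_{c'})g_0|^2$, whose mean is $\gtrsim1$ by (10). Fix such a $g_0$.

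Call $g$ *good* if $\vartheta(g)\in\mathcal K_0$ and $\mathrm{err}(g)\le\sqrt\xi$. In particular, $g=0$ is good. The variables $\langle m_c,g\rangle$, $y_0^\top A_cg$ and $g^\top A_cg$ have bounded second moments, and hence bounded eighth moments by Fact 4. By Markov's inequality, a random $g$ fails to be good with probability $O(\epsilon^8+\xi)=O(\epsilon^8)$.

*Solving and matching.* For any $g$, search a $\sqrt\xi$-net of $\mathcal K$ for the tuple that best fits the estimated coefficients. The net has $\epsilon^{-O(1)}$ points. If $g$ is good, (11) shows that the result is within $O(\xi^{1/(2q)})=O(\epsilon^4)$ of $\vartheta(g)$, up to relabeling.

Use the solution at $g=0$ to name the components and estimate their weights. For any other $g$ and each $c$, select the fitted component $(\hat p,\widehat Q)$ whose tag is closest to the $c$th fitted tag at $g=0$. When $g$ is good, this is the correct component, because the true tags are $\rho_0$-separated. Define

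$$f_c(g)=\epsilon^{-1}\hat p_2,\qquad f'_c(g)=\epsilon^{-2}\widehat Q_{22}.$$

Both functions are bounded by $\epsilon^{-2}$. For good $g$, they are within $O(\epsilon^2)$ of $\langle m_c,g\rangle$ and $g^\top A_cg$, respectively. On the remaining event, the estimates contribute $O(\epsilon^{-2}\cdot\epsilon^4)$ to the $L^2$ error. The true values contribute $O((\epsilon^8)^{1/4})$, by Hölder's inequality. Therefore

$$\|f_c-\langle m_c,g\rangle\|_{L^2}+\|f'_c-g^\top A_cg\|_{L^2}\lesssim\epsilon^2 .$$

*Averaging.* We have $m_c=\mathbb E[\langle m_c,g\rangle\,\bar g]$ and $A_c=\frac12\mathbb E[(g^\top A_cg)\,\bar g\bar g^\top]$. By Bessel's inequality, the maps $f\mapsto\mathbb E[f\bar g]$ and $f\mapsto\mathbb E[f\bar g\bar g^\top]$ have norm at most $\sqrt2$ from $L^2$ to the Euclidean and Frobenius norms. So $\mathbb E[f_c\bar g]$ and $\frac12\mathbb E[f_c'\bar g\bar g^\top]$ are within $O(\epsilon^2)$ of $m_c$ and $A_c$.

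Approximate these expectations using $O(D^2\epsilon^{-6})$ independent draws of $g$, and take real parts. These draws use no data. By Chebyshev's inequality, all the resulting errors are $O(\epsilon)$ with probability $0.99$. ∎
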